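# Strict Stationarity and Tail Index of Nearly Integrated Network HEAVY Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual stationarity condition for the network HEAVY model does not involve the network. It is, however, only the condition for a finite mean. This paper finds the strict stationarity boundary when each stock is nearly integrated and the degrees are large. For sector networks and for random networks with $N=d^{k+o(1)}$ stocks of degree about $d$, the model is stationary when the solution of a scalar delay differential equation stays positive on $[0,k]$, and nonstationary when it changes sign there. The logarithmic derivative of the same solution at $k$ gives the tail index. Among all networks of nearly equal degrees, sector networks are asymptotically the most stable and sparse random networks the least. For integrated stocks, the largest spillovers that the two can sustain differ by a factor of $e$. Explicit boundaries are obtained for the dyad independence and stochastic block models.

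*MSC classification:* 62M10, 60G10, 60K37

## 1 Introduction

Persistence is a basic feature of financial volatility, and fitted models often lie close to a unit root. This is true of the HEAVY model of Shephard and Sheppard (2010), which drives the variance of daily returns by a realized measure. To handle many stocks with few parameters, Zhou et al. (2020) added a neighbourhood average to the GARCH equation, and Yuan, Li and Wang (2022) did the same for the HEAVY equations. The latter authors state that their model is strictly stationary if and only if a certain mean matrix has spectral radius below one. For the realized measures this reads $\alpha_R+\beta_R+\lambda_R<1$, where $\alpha_R+\beta_R$ is a stock's own persistence and $\lambda_R$ is the spillover coefficient. The condition is the same for their sector network and for every random network in their simulations.

Nelson (1990) showed that such a condition is not necessary even for one stock, since an integrated GARCH process is strictly stationary. In several dimensions, stationarity is decided by the sign of a Lyapunov exponent (Bougerol and Picard, 1992), and the tails by the growth of moments of a random matrix product (Kesten, 1973). These criteria are implicit, and they do not show what the network does. We therefore ask: **how much spillover can a market of nearly integrated stocks sustain, and which networks sustain the most?**

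Related recursions appear in statistical physics, in models of directed polymers and of wealth exchange (Bouchaud and Mézard, 2000). Growth rates have been computed on trees (Derrida and Spohn, 1988) and, heuristically, for very sparse random matrices (Cook and Derrida, 1990). Comets, Moreno and Ramírez (2019) solved a complete-graph model with independent stable edge weights, in which no site has persistence of its own. For a fixed number of sites, Steinsaltz and Tuljapurkar (2015) found the order of the effect of weak coupling.

The closest work treats the complete graph by physical arguments. Takeuchi et al. (2011) derived a correction of order $1/\log N$ to the growth rate, with an undetermined constant. Bernard, Bouchaud and Le Doussal (2026) noted a crossover when the coupling is of order $1/\log N$. They did not compute it, but their random energy truncation is the heuristic behind the case $k=1$ below. To our knowledge, the crossover has not been established for any network, and its dependence on the network has not been predicted.

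The present paper adds the following. First, it determines the Lyapunov exponent throughout this crossover for a one-parameter family of network types, which runs from cliques to tree-like networks. Secondly, it determines the tail index of every stock. Thirdly, it shows that the two ends of the family are extremal among all networks of nearly equal degrees. Fourthly, it evaluates the boundary for the sector, dyad independence and stochastic block networks of Yuan, Li and Wang (2022).

The proofs use size-biasing (Lyons, Pemantle and Peres, 1995; Birkner, 2004) and a truncated second moment. The truncation imposes one constraint for each subset of a path, as in Bolthausen and Kistler (2006). The new step is to identify these constraints with the survival of a finite dam.

Section 2 recalls the model, Section 3 states the results, and Section 4 applies them to particular networks. Section 5 concludes. Proofs are in the Appendix.

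## 2 Network HEAVY model

Let $A=(a_{ij})$ be the adjacency matrix of $N$ stocks, possibly directed, with $a_{ii}=0$ and $d_i=\sum_j a_{ij}\ge1$. Put $W=(w_{ij})=(a_{ij}/d_i)$. The conditional variance $h_{it}$ of the return and the conditional mean $\mu_{it}$ of the realized measure satisfy

$$
\begin{aligned}
h_{it}&=\omega+\alpha\,\mathrm{RM}_{i,t-1}+\lambda\sum_j w_{ij}\mathrm{RM}_{j,t-1}+\beta h_{i,t-1},\\
\mu_{it}&=\omega_R+\alpha_R\mathrm{RM}_{i,t-1}+\lambda_R\sum_j w_{ij}\mathrm{RM}_{j,t-1}+\beta_R\mu_{i,t-1},
\end{aligned}\tag{2.1}
$$

with $\mathrm{RM}_{it}=\epsilon_{it}\mu_{it}$.

**Assumption 1.** The $\epsilon_{it}\ge0$ are i.i.d. across $i$ and $t$. Their law is fixed, with mean one and finite positive variance. Also $\omega,\alpha,\omega_R,\alpha_R,\beta_R,\lambda_R>0$, $\lambda\ge0$ and $0\le\beta<1$.

In vector form,

$$
\boldsymbol\mu_{t+1}=\omega_R\mathbf 1+M_t\boldsymbol\mu_t,\qquad M_t=\beta_RI+(\alpha_RI+\lambda_RW)\operatorname{diag}(\epsilon_{1t},\dots,\epsilon_{Nt}).
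$$

Let $\gamma=\lim_n n^{-1}\mathbb E\log\|M_1\cdots M_n\|$ be the top Lyapunov exponent. If $\gamma<0$, the unique strictly stationary solution is

$$
\boldsymbol\mu_t=\omega_R\sum_{n\ge0}M_{t-1}\cdots M_{t-n}\mathbf 1\tag{2.2}
$$

(Bougerol and Picard, 1992). In that case $\mathbb E\|M_1\cdots M_n\|^p<1$ for some $n$ and some $p>0$. Hence $\boldsymbol\mu_t$ has a moment of order $p$, and the equation for $h_{it}$ has a stationary solution too. If $\gamma>0$, there is no nonnegative stationary solution, because it would dominate the divergent series (2.2).

Write $\rho=\alpha_R+\beta_R$ and $s=\rho+\lambda_R$. The $n$-th term of (2.2) has mean $\omega_Rs^n\mathbf 1$, so $s<1$ is exactly the condition for a finite mean.

**Remark 1.** Always $\gamma\le\log s$. If the parameters are fixed and $d_{\min}=\min_i d_i\to\infty$, then $\gamma\to\log s$. On networks of large degree, the shape of the network therefore has to be sought in a finer scaling, which we now introduce.

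Let $d=\max_i d_i$, and define

$$
\xi_{it}=\frac{\alpha_R\epsilon_{it}+\beta_R}{\rho},\qquad H=\mathbb E(\xi_{it}\log\xi_{it})>0,\qquad \tau=\frac{\log d}{H}.
$$

The mean of a product of $n$ factors $\xi_{it}$ comes from runs of shocks that have probability about $e^{-Hn}$. Thus $\tau$ is the length of the longest such run that one can expect to find among $d$ stocks.

## 3 Stationarity boundary and tail index

We consider a sequence of models, and suppress its index.

**Assumption 2.** $d\to\infty$, $\alpha_R\to\alpha_0\in(0,1)$, and

$$
\tau(1-\rho)\to x\in\mathbb R,\qquad \tau\lambda_R\to y\in(0,\infty).
$$

This window shrinks only logarithmically in $d$. In these coordinates the finite-mean boundary is $y=x$.

The next two assumptions depend on a number $k\in[1,\infty]$. Let $N_*$ be the largest number of stocks that can be reached from one stock along at most $(\log d)^2$ links. Let $\pi_r=\max_i\sum_jW^r(i,j)^2$.

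**Assumption 3.** $N_*\le d^{k+o(1)}$. For $k=\infty$ this is no restriction.

**Assumption 4.** $\pi_r\le d^{-\min(r,k)+o(1)}$ for each fixed integer $r\ge1$.

Networks that satisfy both are said to be of *type $k$*. Roughly, an $r$-step random walk on such a network spreads over $d^{\min(r,k)}$ stocks. Since $\pi_1=1/d_{\min}$ and $\pi_r$ is nonincreasing in $r$, Assumption 4 with $k=1$ says only that $d_{\min}=d^{1-o(1)}$.

Let $F_{z,y}$ be the continuous solution of

$$
F'(v)=zF(v)-yF(v-1)\quad(v>0),\qquad F=1\ \text{ on }[-1,0].\tag{3.1}
$$

It is found by integrating over successive unit intervals. In particular,

$$
F_{z,y}(v)=e^{zv}\Big(1-y\int_0^ve^{-zu}du\Big)\quad(0\le v\le1),\qquad
F_{0,y}(v)=\sum_{j=0}^{\lceil v\rceil}\frac{(-y)^j(v-j+1)^j}{j!}.\tag{3.2}
$$

Define

$$
g_k(y)=\inf\{z:F_{z,y}>0\text{ on }[0,k]\}\quad(k<\infty),\qquad g_\infty(y)=\inf_{u\ge0}(ye^u-u).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le k\le\infty$.*

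*(i) Under Assumption 3, $\limsup\tau\gamma\le g_k(y)-x$.*

*(ii) Under Assumption 4, $\liminf\tau\gamma\ge g_k(y)-x$.*

*Hence $\tau\gamma\to g_k(y)-x$ for networks of type $k$. If $k<\infty$, then for all large $d$ the model has a strictly stationary solution when $F_{x,y}>0$ on $[0,k]$, and has none when $F_{x,y}$ takes a negative value on $[0,k]$.*

The intuition is as follows. Trace volatility backwards through the network. Each spillover offers $d$ choices of source, which pays for a run of $\tau$ days. Unused choices can be saved, but only up to $k$ units, since there are only $d^k$ stocks to choose from. The balance behaves like a dam of capacity $k$ with unit inputs and constant release. Only the paths along which the dam never runs dry contribute to almost sure growth.

By Lemma 1 in the Appendix, $g_k$ is a continuous increasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $y_k$ be its inverse. Then $y_k(x)$ decreases to $y_\infty(x)$ as $k\to\infty$, and

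$$
y_1(x)=\frac{x}{1-e^{-x}},\qquad
y_\infty(x)=\begin{cases}e^{x-1},&x\le1,\\ x,&x\ge1,\end{cases}
$$

with $y_1(0)=1$. The exponent $\gamma$ is nondecreasing in $\lambda_R$, so we may define the *critical spillover* $\lambda_c=\sup\{\lambda_R:\gamma<0\}$.

**Corollary 1.** *Let Assumption 1 hold, and let $d,\alpha_R,\beta_R$ be as in Assumption 2.*

*(i) For networks of type $k$, $\tau\lambda_c\to y_k(x)$.*

*(ii) For any networks with $d_{\min}=d^{1-o(1)}$, all limit points of $\tau\lambda_c$ lie in $[y_\infty(x),y_1(x)]$.*

*(iii) If $\alpha_R+\beta_R=1$, then for any networks with $d_{\min}\to\infty$,*

$$
(1-o(1))\frac{H}{e\log d}\le\lambda_c\le(1+o(1))\frac{H}{\log d_{\min}}.
$$

Section 4 shows that both ends are attained in (ii) and (iii). In the setting of (iii), the finite-mean condition allows no spillover at all.

The *tail index* of a nonnegative variable $Y$ will mean $\kappa(Y)=\sup\{p\ge0:\mathbb EY^p<\infty\}$.

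**Theorem 2.** *Let Assumptions 1 and 2 hold, let the networks be of type $k<\infty$, and suppose that $F_{x,y}>0$ on $[0,k]$. Then the stationary solution satisfies, uniformly in $i$,*

$$
\kappa(\mu_{it})=1+\frac{1}{\log d}\left\{\frac{F_{x,y}'(k)}{F_{x,y}(k)}+o(1)\right\}.
$$

*The same expansion holds for $\kappa(\mathrm{RM}_{it})$ and $\kappa(h_{it})$.*

**Remark 2.** The ratio $F_{x,y}'(k)/F_{x,y}(k)$ has the sign of $x-y$, and it tends to $-\infty$ at the stationarity boundary. For finite $k$ we have $y_k(x)>x$, so a region lies between the two boundaries. There the model is strictly stationary, but returns have infinite variance and the moments used in variance targeting do not exist.

## 4 Network examples

**Example 1** (Sector Model). Link two stocks when they belong to the same sector, as in the empirical study of Yuan, Li and Wang (2022). Let each sector have at least two stocks, and let the largest have $d+1$. The whole network satisfies Assumption 3 with $k=1$. The largest sector evolves on its own and is of type 1. Therefore $\tau\gamma\to g_1(y)-x$, whatever the number and sizes of the other sectors.

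The stationarity condition $y(1-e^{-x})/x<1$ is the limiting form of

$$
\lambda_R\sum_{0\le j<\tau}(\alpha_R+\beta_R)^j<1.
$$

The finite-mean condition is the same inequality with the series summed to infinity. For integrated stocks the critical spillover is $\lambda_c\sim H/\log d$. Below it, the tail index in the largest sector is

$$
1-\frac{y/(1-y)+o(1)}{\log d}.
$$

A ring in which each stock is linked to its $d$ nearest neighbours is also of type 1, however large $N$ is, because $N_*\le1+d(\log d)^2$.

The remaining examples rest on the following fact. The network is drawn independently of the shocks and then held fixed.

**Proposition 1.** *Let the dyads $(a_{ij},a_{ji})$, $i<j$, be independent. Suppose that $\mathbb Ea_{ij}\le C\bar d/N$ for all $i,j$ and $\mathbb Ed_i\ge c\bar d$ for all $i$, with constants $c,C>0$. Suppose also that $\log N=\bar d^{\,o(1)}$ and $\log N/\log\bar d\to k\in[1,\infty]$ as $N\to\infty$. Then almost surely $d\asymp\bar d$ and the networks are of type $k$.*

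For instance, Erdős–Rényi networks with mean degree $\exp(\sqrt{\log N})$ are of type $\infty$.

**Example 2** (Dyad Independence Model). In the design of Yuan, Li and Wang (2022), a dyad is mutual with probability $20/N$, and each one-way link has probability $0.5N^{-0.8}$. Here $\bar d=N^{0.2}$ and $k=5$. By (3.2), $y_5(0)$ is the smallest positive root of

$$
1-5y+8y^2-\tfrac92y^3+\tfrac23y^4-\tfrac1{120}y^5.
$$

**Example 3** (Stochastic Block Model). Their block design has a fixed number of equally likely blocks. Links have probability $0.3N^{-0.3}$ within a block and $0.3/N$ between blocks. Conditionally on the labels, Proposition 1 applies with $\bar d=N^{0.7}$ and $k=10/7$. Then $y_{10/7}(0)$ is the smaller root of $1-\frac{10}7y+\frac9{98}y^2$.

| Network | $k$ | $\lim\lambda_c\log d/H$ |
|---|---|---|
| Sectors, or nearest neighbours on a ring | $1$ | $1$ |
| Stochastic block model | $10/7$ | $14/(10+\sqrt{82})\approx0.735$ |
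| Erdős–Rényi, mean degree $\sqrt N$ | $2$ | $2-\sqrt2\approx0.586$ |
| Dyad independence model | $5$ | $\approx0.417$ |
| Erdős–Rényi, mean degree $\exp(\sqrt{\log N})$ | $\infty$ | $1/e\approx0.368$ |

*Table 1: Critical spillover for integrated stocks, $\alpha_R+\beta_R=1$.*

## 5 Conclusion

Near integration, one delay equation gives both the stationarity boundary and the tail index of the network HEAVY model. For the networks studied here, the network enters only through its degree and its type $k$. At a given degree, a market divided into closed sectors sustains more spillover than a randomly linked one.

The results are limits in $\log d$, and we make no claim about their accuracy for small sectors. Networks with bounded or very unequal degrees, such as many power-law networks, are not covered by the exact formulas, although the bound (A7) holds for every network. It would also be useful to allow a market factor in the shocks.

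## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and all limits are uniform in the starting stock $i$. Under Assumption 2, $H$ has a positive limit, $\tau\asymp\log d$, $\xi_{it}\ge c$ and $\epsilon_{it}\le C\xi_{it}$. In the lemmas $k$ is finite.

### The dam

Let $V_t\in[0,k]$ be the empty space in a dam of capacity $k$. It increases at unit speed until it reaches $k$, where it waits. At the points of a Poisson process of rate $y$ it jumps from $v$ to $(v-1)^+$. Let $L_T$ be the time it spends at $k$ during $[0,T]$. Write $F_z=F_{z,y}$ and $g=g_k(y)$.

The function $F_z$ is a scale function of this process (Pistorius, 2004), and part (iv) below is close to the classical $1/e$ oscillation criterion (Győri and Ladas, 1991). We prove what is needed.

**Lemma 1.**

*(i) We have $-\infty<g<y$, and $\min_{[0,k]}F_z$ has the sign of $z-g$.*

*(ii) On $(g,\infty)$, the function $\theta(z)=F_z'(k)/F_z(k)$ is continuous and strictly increasing, with $\theta(y)=0$. For each such $z$ and any starting point, $\mathbb Ee^{\theta(z)L_T}\asymp e^{(z-y)T}$ as $T\to\infty$.*

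*(iii) If $V_0=k-\frac12$ and $T\ge1$, then $\mathbb P(\sup_{t\le T}V_t<k,\ V_T<k-\frac12)\ge ce^{(g-y)T}$.*

*(iv) The function $g_k$ is a continuous increasing bijection from $(0,\infty)$ onto $\mathbb R$, and $g_k(y)\uparrow g_\infty(y)$ as $k\to\infty$.*

*Proof.* The generator of $V$ is
$$\mathcal Lf(v)=f'(v)1\{v<k\}+y\{f((v-1)^+)-f(v)\}.$$
By (3.1), $\mathcal LF_z=(z-y)F_z-F_z'(k)1\{v=k\}$.

Let $\mathcal D$ be the set of $z$ for which $F_z>0$ on $[0,k]$. It is open, and it contains $y$ because $F_y\equiv1$. By (3.2) it omits all sufficiently negative $z$. For $z\in\mathcal D$, the process $e^{(y-z)t+\theta(z)L_t}F_z(V_t)$ is a martingale, and $F_z$ is bounded above and away from zero. This gives the estimate in (ii) on $\mathcal D$. Since $\mathbb Ee^{\theta L_T}$ is nondecreasing in $\theta$, the function $\theta(z)$ is strictly increasing there. It is continuous by (3.1).

For $z\notin\mathcal D$, let $v_z\le k$ be the first zero of $F_z$. Then $F_z'(v_z)=-yF_z(v_z-1)<0$. Stopping at the hitting time $\sigma$ of $v_z$ gives

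$$
\mathbb E_v\{F_z(V_T);\sigma>T\}=F_z(v)e^{(z-y)T},\qquad v<v_z.\tag{A1}
$$

Thus $\mathbb P_0(L_T=0)\ge ce^{(z-y)T}$. For $z'\in\mathcal D$, the same probability is at most $\mathbb E_0e^{\theta(z')L_T}\le Ce^{(z'-y)T}$. So $z\le z'$, and therefore $\mathcal D=(g,\infty)$.

By continuity $F_g\ge0$ on $[0,k]$, which forces $v_g=k$. If $v_z=k$, then $F_z/F_g$ is bounded above and away from zero on $[0,k)$, and (A1) gives $z=g$. Hence $v_z<k$ for $z<g$, and $F_z$ is negative just after $v_z$. This proves (i) and (ii).

For (iii), apply (A1) with $z=g$ at time $T-\frac14$. From a state $w<k$, a jump occurs within the next $\min(k-w,\frac14)$ time units with probability at least $cF_g(w)$. Such a jump keeps $V$ below $k$ and leaves $V_T<k-\frac12$.

For (iv), continuity of $g_k$ follows from (i) and the joint continuity of $F_{z,y}$. By (ii) and (iii),
$$g_k(y)-y=\lim_{T\to\infty} T^{-1}\log\mathbb P_{k-1/2}(L_T=0).$$
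Adding Poisson points can only lower $V$, so this is nondecreasing in $y$. Hence $g_k$ is strictly increasing. By definition it is also nondecreasing in $k$.

We next show that $F_z>0$ on $[0,\infty)$ if and only if $z\ge g_\infty(y)$. Both hold when $z\ge y$, so let $z<y$. While $F_z>0$, put $u=-F_z'/F_z$, with $u=0$ on $[-1,0)$. For $v\ge0$, using right derivatives,

$$
u(v)=y\exp\Big(\int_{v-1}^vu\Big)-z,\qquad u'(v)=\{u(v)+z\}\{u(v)-u(v-1)\}.
$$

Since $u(0)=y-z>0$ and $u+z>0$, the function $u$ is increasing.

If $z\ge g_\infty(y)$, choose $u_0>0$ with $ye^{u_0}-z\le u_0$. The first identity shows that $u$ never reaches $u_0$. Hence $F_z(v)\ge e^{-u_0v}$ for all $v\ge0$.

Conversely, suppose that $F_z>0$ everywhere. Then $G(v)=e^{-zv}F_z(v)$ is decreasing on $[0,\infty)$, and $G'(v)=-ye^{-z}G(v-1)$. Integration over $[v-\frac12,v]$ gives $G(v-\frac12)\ge\frac12ye^{-z}G(v-1)$ for $v\ge\frac32$. So $F_z(v-1)/F_z(v)$ is bounded, and so is $u$. The limit of $u$ solves $u=ye^u-z$, whence $z\ge g_\infty(y)$.

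It follows that $g_k\uparrow g_\infty$. Finally $g_1\le g_k\le g_\infty$, so (3.2) and the definition of $g_\infty$ show that $g_k$ is onto $\mathbb R$. ∎

### Paths

Put $q=\lambda_R/s$ and $\mathsf P=(1-q)I+qW$. Let $X=(X_0,\dots,X_n)$ be the Markov chain with matrix $\mathsf P$ started at $i$. Denote its law by $\mathbf P$ and its expectation by $\mathbf E$. Set

$$
\phi_t(X)=\begin{cases}\xi_{X_t,t},&X_t=X_{t-1},\\ \epsilon_{X_t,t},&X_t\ne X_{t-1},\end{cases}\qquad\Phi(X)=\prod_{t=1}^n\phi_t(X).
$$

Expanding the matrix product gives

$$
Z_n(i):=s^{-n}(M_1\cdots M_n\mathbf 1)_i=\mathbf E\,\Phi(X).
$$

The path that never moves, and Jensen's inequality, give respectively

$$
Z_n(i)\ge e^{-Cn},\qquad\mathbb EZ_n(i)^2\le e^{Cn}.\tag{A2}
$$

Let $\tilde{\mathbb P}$ be the joint law of path and shocks that has density $\Phi(X)$ with respect to $\mathbf P\otimes\mathbb P$. Under $\tilde{\mathbb P}$, the path still has law $\mathbf P$, and the shocks have density $Z_n(i)$ with respect to $\mathbb P$. Given $X$, the shocks are independent. The law of $\epsilon_{X_t,t}$ is tilted by $\phi_t(X)$, and the other shocks keep their law.

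Let $t_1<\dots<t_m$ be the jump times of $X$, and put $t_0=0$ and $t_{m+1}=n+1$. During the *sojourn* $J_a=\{t_a,\dots,t_{a+1}-1\}$ the path stays at a stock $Y_a$. Given the jump times, $Y_0,\dots,Y_m$ is a Markov chain with matrix $W$. Put $\ell_a=|J_a\setminus\{0\}|/\tau$.

The letter $S$ always denotes a set $\{0=a_0<a_1<\dots<a_l\}\subset\{0,\dots,m\}$. Define

$$
\ell(S)=\sum_{a\in S}\ell_a,\qquad\chi(S)=\sum_{j=1}^l\min(a_j-a_{j-1},k).
$$

Let $\chi^*(S)$ be the similar sum that charges $1$ for each gap $a_j-a_{j-1}$ equal to $1$, and $k$ for each larger gap.

**Lemma 2.** *Start the dam at $V=k$, let it jump at the times $(t_a-1)/\tau$, $1\le a\le m$, and let $L$ be the time it spends at $k$ during $[0,n/\tau]$. Then*

$$
L=\max_S\{\ell(S)-\chi^*(S)\}=\max_S\{\ell(S)-\chi(S)\}.
$$

*Proof.* At the end of sojourn $a$, let $U_a=k-V$ be the content and $L^{(a)}$ the time spent at $k$ so far. Put $\Delta_a=L^{(a)}-U_a$. Then $\Delta_0=L^{(0)}=\ell_0$. Sojourn $a\ge1$ starts with content $\min(U_{a-1}+1,k)$, so

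$$
\Delta_a=\ell_a+\max\{\Delta_{a-1}-1,\ L^{(a-1)}-k\},\qquad L^{(a)}=\max\{L^{(a-1)},\Delta_a\}.
$$

By induction, using $k\ge1$, $\Delta_a$ is the maximum of $\ell(S)-\chi^*(S)$ over the sets $S$ with largest element $a$. This gives the first equality.

For the second, note that $\chi\le\chi^*$. Conversely, filling in every gap of $S$ of length at most $k$ gives a set $S'\supset S$ with $\chi^*(S')=\chi(S)$. ∎

Fix $\delta\in(0,\frac14)$, and let $K(j,j')=\max_{1\le t\le n}\mathsf P^t(j,j')$. Define two events:

$$
\begin{aligned}
\mathcal E_1&:\quad\Big|\sum_{t\in B}(\log\xi_{X_t,t}-H)\Big|\le\delta\log d\quad\text{for every interval }B\subset\{1,\dots,n\};\\
\mathcal E_2&:\quad K(Y_a,Y_b)\le d^{-\min(b-a,k)+\delta}\quad\text{for all }0\le a<b\le m.
\end{aligned}
$$

**Lemma 3.** *Let $n\le\tau^{3/2}$, and condition on jump times with $m\le\tau^{2/3}$. Uniformly in these times, $\tilde{\mathbb P}(\mathcal E_1)\to1$. Under Assumption 4, also $\tilde{\mathbb P}(\mathcal E_2)\to1$.*

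*Proof.* Given $X$, the variables $\log\xi_{X_t,t}$ are independent under $\tilde{\mathbb P}$. Their second moments are bounded, because $\xi\ge c$ and $\mathbb E\epsilon^2<\infty$. Their mean is $H$, except at the $m=o(\log d)$ jump times. Since $n=o(\log^2d)$, Kolmogorov's maximal inequality proves the first claim.

For the second, fix $a<b$. Put $f=\min(b-a,k)$ and $r=\lceil f\rceil$, so that $r\le b-a$ and $\pi_r\le d^{-f+o(1)}$. Each row of $W^{r'}$ with $r'\ge r$ is a convex combination of rows of $W^r$. Its squared Euclidean norm is therefore at most $\pi_r$.

At most $rd^{r-1}$ stocks can be reached from $Y_a$ along fewer than $r$ links. By the Cauchy–Schwarz inequality, $Y_b$ is one of them with probability at most $(rd^{r-1}\pi_r)^{1/2}$. This is at most $d^{-c}$, because $r-1<f$.

Otherwise $K(Y_a,Y_b)\le\sum_{r'=r}^nW^{r'}(Y_a,Y_b)$. By Cauchy–Schwarz again, this sum has mean at most $n\pi_r$. It thus exceeds $d^{-f+\delta}$ with probability at most $d^{-\delta+o(1)}$. Only finitely many values of $f$ occur, so a union bound over the at most $m^2$ pairs completes the proof. ∎

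Let $X'$ be an independent path with law $\mathbf P$, and write $\mathbf E'$ for expectation over it. Put $O=\{t:X_t'=X_t\}$. Let $S(X')$ be the set of $a$ for which $O$ meets $J_a$, and define

$$
\Gamma(S)=\mathbf E'\Big[\prod_{t\in O\setminus\{0\}}\phi_t(X');\ S(X')=S\Big].
$$

**Lemma 4.** *Let Assumption 4 hold and $n\le\tau^{3/2}$. For large $d$, on $\mathcal E_1\cap\mathcal E_2$, every $S$ satisfies*

$$
\Gamma(S)\le d^{\,\ell(S)-\chi(S)+3\delta|S|}.
$$

*Proof.* Call the maximal intervals of the sets $O\cap J_a$ *blocks*. Fix a value of $O$ that has $\nu_a\ge1$ blocks in $J_a$ for each $a\in S$, and none in the other sojourns.

After the first day of a block, $X'$ does not move within it. Since $\epsilon\le C\xi$, the event $\mathcal E_1$ bounds the product in $\Gamma(S)$ by $d^{\ell(S)}\prod_{a\in S}(Cd^\delta)^{\nu_a}$.

To bound the probability of this value of $O$, apply the Markov property to $X'$ block by block. The first block begins at time $0$. Suppose that a block in $J_a$ is followed by one in $J_b$. If $b>a$, the path must pass from $Y_a$ to $Y_b$ in a given number of days, which has probability at most $K(Y_a,Y_b)$. If $b=a$, it must jump onto $Y_a$ on a given day, which has probability at most $1/d_{\min}$. On $\mathcal E_2$ the probability is therefore at most

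$$
d^{-\chi(S)+\delta|S|}\prod_{a\in S}d_{\min}^{\,1-\nu_a}.
$$

There are at most $\prod_a(n+1)^{2\nu_a}$ such values of $O$. Since $d_{\min}=d^{1-o(1)}$, for large $d$ we have

$$
\sum_{\nu\ge1}\{C(n+1)^2d^\delta\}^\nu d_{\min}^{\,1-\nu}\le d^{2\delta}.
$$

Summing over the $\nu_a$ proves the lemma. ∎

**Lemma 5.** *Fix $T>0$ and $\eta>0$. Let $n=\lfloor T\tau\rfloor$ and $Z=Z_n(i)$.*

*(i) Under Assumption 3, $\tilde{\mathbb P}(Z<d^{L-\eta})\to0$.*

*(ii) Under Assumption 4, $\tilde{\mathbb P}(Z>d^{L+\eta})\to0$.*

*Proof.* The mean number of jumps, $nq$, is bounded. So it is enough to work on the event $m\le R$ for an arbitrary fixed $R$. Take $\delta<\eta/(3R+4)$.

(i) Define a function of the shocks alone by

$$
Q=\sum_{m\le R}\ \sum_{t_1<\dots<t_m}\ \sum_Sd^{-\chi^*(S)}\sum_{(j_a)_{a\in S}}\ \prod_{a\in S}\ \prod_{t\in J_a\setminus\{0\}}\xi_{j_a,t}.
$$

Here the sojourns are those determined by $t_1,\dots,t_m$, and $j_0=i$. For $a\ge1$, the stock $j_a$ ranges over the neighbours of $j_{a-1}$ if $a-1\in S$. Otherwise it ranges over the stocks within $n$ links of $i$.

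By Assumption 3 there are at most $d^{\chi^*(S)+o(1)}$ tuples $(j_a)$. Each product has mean one under $\mathbb P$, and $n=d^{o(1)}$. Hence $\mathbb EQ\le d^{o(1)}$, and

$$
\tilde{\mathbb P}(Z\le d^{-\delta}Q)=\mathbb E(Z;\,Z\le d^{-\delta}Q)\le d^{-\delta}\,\mathbb EQ\to0.
$$

Now keep only the term of $Q$ given by the jump times of $X$, a set $S$ that is optimal for $\chi^*$ in Lemma 2, and $j_a=Y_a$. On $\mathcal E_1$ this yields $Q\ge d^{L-(R+1)\delta}$. Lemma 3 finishes the proof of (i).

(ii) Given $X$ and the shocks along it, the mean of $Z$ under $\tilde{\mathbb P}$ is $\sum_S\Gamma(S)$. By Lemmas 2 and 4, on $\mathcal E_1\cap\mathcal E_2$ this is at most $2^Rd^{L+3(R+1)\delta}$. Apply Markov's inequality and Lemma 3. ∎

Let $\Lambda_i^+(p)$ and $\Lambda_i^-(p)$ be the upper and lower limits, as $n\to\infty$, of $n^{-1}\log\mathbb E\{(M_1\cdots M_n\mathbf 1)_i^p\}$. Jensen's inequality gives

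$$
\gamma\le p^{-1}\max_i\Lambda_i^+(p),\qquad p>0.\tag{A3}
$$

**Lemma 6.** *Let $z>g_k(y)$ and $p=1+\theta(z)/\log d$. For networks of type $k$, $\tau\Lambda_i^\pm(p)\to z-x$. If only Assumption 3 holds and $z\le y$, then $\limsup\tau\Lambda_i^+(p)\le z-x$.*

*Proof.* Write $\theta=\theta(z)$ and $n=\lfloor T\tau\rfloor$. Then

$$
\mathbb EZ_n(i)^p=\tilde{\mathbb E}\exp\{\theta\log Z_n(i)/\log d\}.
$$

By (A2) and Markov's inequality, $\log Z_n(i)/\log d$ is at least $-CT$, and it exceeds $CT+u$ with $\tilde{\mathbb P}$-probability at most $d^{-u}$. The exponentials are therefore uniformly integrable.

Since $q\tau\to y$, the rescaled jump times converge in law to a Poisson process of rate $y$ on $[0,T]$. By Lemma 2, $L$ is a continuous function of the sojourn lengths, so it converges in law to $L_T$ with $V_0=k$. For networks of type $k$, Lemma 5 now gives

$$
\mathbb EZ_n(i)^p\to\mathbb Ee^{\theta L_T}.\tag{A4}
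$$

If $z\le y$, then $\theta\le0$, and Lemma 5(i) alone bounds the upper limit by the right side.

Next write
$$Z_{n+n'}(i)=Z_n(i)\sum_j\varpi_jZ'_{n'}(j).$$
The probability vector $\varpi$ depends on the first $n$ days, and for large $d$ it is supported on at most $N_*$ stocks. The family $Z'_{n'}$ is an independent copy of $Z_{n'}$.

For nonnegative numbers $b_j$, the quantity $(\sum\varpi_jb_j)^p$ lies between $\sum\varpi_jb_j^p$ and $\sum\varpi_j^pb_j^p$. Also $\sum\varpi_j^p$ lies between $1$ and $N_*^{1-p}$. Consequently

$$
N_*^{-|p-1|}\min_j\mathbb EZ_{n'}(j)^p\le\frac{\mathbb EZ_{n+n'}(i)^p}{\mathbb EZ_n(i)^p}\le N_*^{|p-1|}\max_j\mathbb EZ_{n'}(j)^p,\tag{A5}
$$

where $N_*^{|p-1|}\le e^{k|\theta|+o(1)}$.

Iterate (A5), and use (A4) together with $\tau p\log s\to y-x$. For type $k$, all limit points of $\tau\Lambda_i^\pm(p)$ lie within $k|\theta|/T$ of

$$
y-x+T^{-1}\log\mathbb Ee^{\theta L_T}.
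$$

In the second case of the lemma, the upper bound still holds. Let $T\to\infty$ and apply Lemma 1(ii). ∎

### Proof of Theorem 1

We first record that, by concavity of the logarithm,
$$\mathbb E\log Z_{n+n'}(i)\ge\mathbb E\log Z_n(i)+\min_j\mathbb E\log Z_{n'}(j).$$
Hence, for every $n$,

$$
\gamma\ge\log s+n^{-1}\min_i\mathbb E\log Z_n(i).\tag{A6}
$$

*Part (i).* For $k<\infty$, combine (A3) with Lemma 6, and let $z\downarrow g_k(y)$.

For $k=\infty$, let $0<p\le1$. Expand the matrix product over paths, and use the subadditivity of $b\mapsto b^p$ and $\mathbb E\epsilon^p\le1$. With (A3), this gives for every network

$$
\gamma\le p^{-1}\log\big(\rho^p\,\mathbb E\xi^p+\lambda_R^p\,d^{1-p}\big).\tag{A7}
$$

Take $p=1-u/\log d$ with $u\ge0$. Then

$$
\rho^p=1-\frac{x+o(1)}\tau,\qquad\mathbb E\xi^p=1-\frac{u+o(1)}\tau,\qquad\lambda_R^pd^{1-p}=\frac{ye^u+o(1)}\tau.
$$

So $\limsup\tau\gamma\le ye^u-u-x$. Minimize over $u$.

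*Part (ii).* Assumption 4 for $k=\infty$ implies it for every finite $k$. By Lemma 1(iv) we may therefore take $k<\infty$. Fix $\eta\in(0,\frac12)$, and put

$$
\delta=\eta/12,\qquad n=\lfloor\tau^{3/2}\rfloor,\qquad\tau'=(1-\eta)\tau,\qquad y'=(1-\eta)y.
$$

Let $\mathcal A$ be the event that $t_1=1$, that $m\le\tau^{2/3}$, and that $\ell(S)\le(1-\eta)\chi(S)$ for every $S$. By Lemma 2, the last requirement says that the dam spends no time at $k$ when it is run with time unit $\tau'$.

We first estimate $\mathbf P(\mathcal A)$. The event $t_1=1$ has probability $q$ and puts the dam at $k-1$. Cut the remaining time into periods of $\lfloor T\tau'\rfloor$ days. Within each period, the rescaled jump times converge to a Poisson process of rate $y'$.

The dam is monotone in its starting point. So suppose it begins a period at or below $k-\frac12$. By Lemma 1(iii), for large $d$ it avoids $k$ and ends the period below $k-\frac12$ with probability at least $ce^{(g_k(y')-y')T}$, where $c$ does not depend on $T$. Multiplying over the periods gives a lower bound of size $e^{-O(\sqrt\tau)}$.

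In comparison, $\mathbf P(m>\tau^{2/3})\le\exp(2nq-\tau^{2/3})$ is negligible. Also $(\tau/n)\log q\to0$. Letting $T\to\infty$ after $d\to\infty$, we obtain

$$
\liminf\frac\tau n\log\mathbf P(\mathcal A)\ge\frac{g_k(y')-y'}{1-\eta}.\tag{A8}
$$

In particular, $\mathbf P(\mathcal A)=d^{-o(1)}$.

Let $\mathcal G=\mathcal A\cap\mathcal E_1\cap\mathcal E_2$ and $\hat Z=\mathbf E\{\Phi(X)1_{\mathcal G}\}$, so that $\hat Z\le Z_n(i)$. By Lemma 3, for large $d$,

$$
\mathbb E\hat Z=\tilde{\mathbb P}(\mathcal G)\ge\tfrac12\mathbf P(\mathcal A).
$$

Expand $\mathbb E\hat Z^2$ over pairs of paths $X,X'$. For a given path, $\Phi1_{\mathcal G}$ depends only on the shocks along it. The pairs with $O=\{0\}$ therefore contribute at most $(\mathbb E\hat Z)^2$.

For the other pairs, drop the indicator attached to $X'$ and integrate out the shocks off $X$. On $\mathcal A$ we have $J_0=\{0\}$, so $O\ne\{0\}$ is the same as $S(X')\ne\{0\}$. Thus

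$$
\operatorname{var}\hat Z\le\tilde{\mathbb E}\Big\{1_{\mathcal G}\sum_{S\ne\{0\}}\Gamma(S)\Big\}.
$$

On $\mathcal G$ we have $\ell(S)-\chi(S)\le-\eta\chi(S)\le-\eta(|S|-1)$. For $S\ne\{0\}$ we also have $|S|\le2(|S|-1)$. Lemma 4 then gives $\Gamma(S)\le d^{-\eta(|S|-1)/2}$. Hence, for large $d$,

$$
\operatorname{var}\hat Z\le(1+d^{-\eta/2})^{\tau^{2/3}}-1\le d^{-\eta/3}.
$$

By Chebyshev's inequality, $\hat Z\ge\mathbf P(\mathcal A)/4$ outside an event of probability at most $d^{-\eta/4}$. Using (A2) on that event,

$$
\mathbb E\log Z_n(i)\ge\log\{\mathbf P(\mathcal A)/4\}-Cnd^{-\eta/4}.
$$

With (A6) and (A8), this yields

$$
\liminf\tau\gamma\ge y-x+\frac{g_k(y')-y'}{1-\eta}.
$$

Let $\eta\downarrow0$ and use the continuity of $g_k$. The last assertion of the theorem follows from Lemma 1(i). ∎

### Proof of Corollary 1

Apply Theorem 1 with $\lambda_R=y/\tau$, for $y$ on either side of $y_k(x)$. Monotonicity of $\gamma$ in $\lambda_R$ gives (i). For (ii), use Theorem 1(i) with $k=\infty$ and Theorem 1(ii) with $k=1$.

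The lower bound in (iii) is again Theorem 1(i) with $k=\infty$. For the upper bound, note where the proof of Theorem 1(ii) uses that $d$ bounds the degrees from above. This happens only in Lemma 3, in counting the stocks within fewer than $r$ links. For $k=1$ we have $r=1$, and the count is one. The proof therefore applies with $d$ replaced by $d_{\min}$ throughout. ∎

### Proof of Theorem 2

Choose $g_k(y)<z<x<z'$, and put $p=1+\theta(z)/\log d$ and $p'=1+\theta(z')/\log d$. By Lemma 6, for large $d$,
$$\Lambda_i^+(p)<0<\Lambda_i^-(p')\qquad\text{for every }i.$$

The $p$-th moments of the terms of (2.2) then decay geometrically. So $\mathbb E\mu_{it}^p<\infty$, by subadditivity if $p\le1$ and by Minkowski's inequality otherwise. The $p'$-th moments of the terms are unbounded, so $\mathbb E\mu_{it}^{p'}=\infty$. Thus $p\le\kappa(\mu_{it})\le p'$.

The same bounds hold for $\mathrm{RM}_{it}$, because $\epsilon_{it}$ is independent of $\mu_{it}$ and $p'<2$. They also hold for $h_{it}$. Indeed, $h_{it}$ is a constant plus a geometrically weighted sum of realized measures, and it is at least $\alpha\,\mathrm{RM}_{i,t-1}$. Let $z,z'\to x$ and use the continuity of $\theta$. ∎

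### Proof of Remark 1

The bound $\gamma\le\log s$ is (A3) with $p=1$. Fix $n$, and let $\hat Z$ be the contribution to $Z_n(i)$ of the paths that jump on day 1. Its mean is $q$.

The entries of $W\mathsf P^{t-1}=\mathsf P^{t-1}W$ are at most $1/d_{\min}$. Two such paths therefore meet after time $0$ with probability at most $n/d_{\min}$. Hence $\operatorname{var}\hat Z\le ne^{Cn}/d_{\min}\to0$. By (A2) and (A6), $\liminf\gamma\ge\log s+n^{-1}\log q$. Let $n\to\infty$. ∎

### Proof of Proposition 1

By Chernoff's bound, $c\bar d/2\le d_i\le2C\bar d$ for all $i$, with probability $1-O(N^{-2})$. On this event Assumption 3 holds, because $N_*\le N$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\Xi_l$ be independent centred $N\times N$ matrices of spectral norm at most one. Suppose that $\sum\mathbb E\Xi_l\Xi_l^\top$ and $\sum\mathbb E\Xi_l^\top\Xi_l$ have norm at most $\sigma^2$. Then

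$$
\mathbb P\Big(\Big\|\sum\Xi_l\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big).
$$

Apply this to $A-\mathbb EA$, with one term for each dyad. Both variance matrices are diagonal, and we may take $\sigma^2=C\bar d$. So $\|A-\mathbb EA\|\le\bar d^{1/2}\log N$ with probability $1-O(N^{-2})$.

Let $D=\operatorname{diag}(d_1,\dots,d_N)$, and let $\varpi$ be a probability row vector. On the two events above, the entries of $\varpi D^{-1}\mathbb EA$ are $O(1/N)$. Therefore

$$
\|\varpi W\|_2\le\|\varpi D^{-1}\mathbb EA\|_2+\|\varpi D^{-1}\|_2\,\|A-\mathbb EA\|\le CN^{-1/2}+C\bar d^{-1/2}(\log N)\|\varpi\|_2.
$$

Iterating $r$ times from a unit vector gives

$$
\pi_r=O\big\{N^{-1}+(\log^2N/\bar d)^r\big\}\le d^{-\min(r,k)+o(1)},
$$

which is Assumption 4. The Borel–Cantelli lemma completes the proof. ∎
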